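# Exactly Conjugate Latent Controllers for Nonlinear Systems: Two Dimensions Beyond the Non-Stable Modes Suffice with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Lyapunov and barrier certificates transfer to a plant with no error margin when the latent and true closed loops are exactly conjugate. We study how many latent dimensions this requires. Consider a smooth continuous-time system whose linearization at the target has $r$ eigenvalues with nonnegative real part. Suppose that some $C^1$ state feedback stabilizes the linearization and safely steers a random initial condition to the target almost surely. We prove that, for every $\delta>0$, there is a static encoder into $\mathbb R^{r+2}$ and a latent controller that achieve safe stabilization of the full state on an open invariant set of probability at least $1-\delta$. On that set the closed-loop conjugacy error is zero and the latent closed loop is linear. Fewer than $r$ dimensions never suffice. For analytic systems, $2d+r+2$ dimensions cover every point of a compact $d$-dimensional subanalytic set that such a feedback safely stabilizes, and some linear examples need $2d+\max(r,2)$. The upper bounds are existence results and do not quantify robustness.

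## I. Introduction

Stability and safety certificates become expensive as the state dimension grows. A common remedy is to encode the state into a small latent space, and to control and verify the system there. Lutkus, Wang, Lindemann and Tu [1] identified a condition that makes this sound: the latent and true closed loops should be approximately conjugate. Latent certificates then transfer, with a loss proportional to the conjugacy error.

That theory takes the conjugate model as given. It does not say when one exists or how small it can be, and at zero error it guarantees convergence only to the zero set of the encoder. Existence is a real issue. Under exact conjugacy, all states with the same encoding receive the same input signal forever, so a family of signals with a few parameters must do the work of a full-state feedback. This leads to our question: *how many latent dimensions does a nonlinear system need in order to be safely stabilized with zero conjugacy error?*

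Let $r$ be the number of non-stable modes at the target. We work with smooth continuous-time systems that can be safely stabilized by a $C^1$ state feedback with Hurwitz closed-loop linearization. Our contributions are as follows.

1. Near the target, the minimal latent dimension is exactly $r$ (Theorem 1).
2. For any distribution of initial conditions on the safe basin of the feedback, $r+2$ dimensions suffice with probability arbitrarily close to one (Theorem 2). The bound does not depend on the state dimension, the number of inputs, the constraints or the dynamics away from the target.
3. For analytic systems, $2d+r+2$ dimensions cover every point of a compact $d$-dimensional subanalytic subset of the safe basin (Theorem 3). In the worst case this is optimal up to an additive two, and both upper bounds are attained when $r=0$ (Theorem 4).

In Theorems 2 and 3 the latent closed loop is linear, and the encoder vanishes only at the target.

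### A. Related Work

*Latent stabilization.* The closest result is for discrete-time linear systems with linear encoders, where the smallest exact stabilizing latent model has one dimension per non-stable mode [2, Props. 3.3–3.5]. Werner and Peherstorfer [3] project onto the unstable modes of a nonlinear system and obtain local stability, without exact conjugacy. Mootz et al. [4] study when a given encoder supports a safety certificate. We know of no earlier existence theorem for exact low-dimensional latent control of general nonlinear systems away from an equilibrium.

*Linearization and autoencoders.* Equation (2) below is a reduced-order form of the pole-placement equation of Kazantzis and Kravaris [5]. Global linearization of stable flows [6] keeps the full dimension. Kvalheim and Sontag [7] discard a set of small measure to autoencode dynamics on a manifold, with latent dimension equal to that of the manifold. We also discard a small set, but our dimension is unrelated to that of the data.

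*Techniques.* Measuring a control task by the open-loop signals it needs is the viewpoint of invariance entropy [8]. The oscillating feedback in Section V is inspired by convex integration and by Alberti's Lusin theorem for gradients [9]. Section VI uses generic projections as in embedding theory [10]. Section VII adapts the constraint proof of the van Kampen–Flores theorem [11].

**Notation.** We write $\partial$ for Jacobians and $[u,u']$ for a line segment. Smooth means $C^\infty$.

## II. Problem Formulation

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with $f$ smooth and $f(0,0)=0$. Safety is described by an open set $\mathcal S\subseteq\mathbb R^n\times\mathbb R^m$ containing $(0,0)$. Let $(A,B)$ be the linearization at the origin. Let $r$ count the eigenvalues of $A$ with nonnegative real part, with multiplicity.

A *stabilizing feedback* is a $C^1$ map $\kappa:\mathbb R^n\to\mathbb R^m$ with $\kappa(0)=0$ and $A+B\partial\kappa(0)$ Hurwitz. Its *safe basin* $\mathcal B(\kappa)$ consists of the initial conditions whose trajectories converge to $0$ with $(x_t,\kappa(x_t))\in\mathcal S$ for all $t\ge0$. This set is open and forward invariant.

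As in [1], an encoder $E$, a latent model $f_z$ and a latent controller $\pi$ define the closed loops $f^{(\pi)}(x)=f(x,\pi(E(x)))$ and $f_z^{(\pi)}(z)=f_z(z,\pi(z))$.

**Definition 1 (Exact Latent Design).** An *exact design* of dimension $n_z$ consists of an open set $\mathcal D_x\ni0$, a $C^1$ encoder $E:\mathcal D_x\to\mathbb R^{n_z}$, and locally Lipschitz maps $\pi$ and $f_z^{(\pi)}$ on $\mathbb R^{n_z}$. All three maps vanish at zero, and:

1. $\partial E(x)f^{(\pi)}(x)=f_z^{(\pi)}(E(x))$ on $\mathcal D_x$;
2. $\mathcal D_x$ is forward invariant under $f^{(\pi)}$, and $(x,\pi(E(x)))\in\mathcal S$ on it;
3. the origin is locally exponentially stable for $f^{(\pi)}$ and attracts all of $\mathcal D_x$.

The design is *linear* if $f_z^{(\pi)}(z)=Hz$ with $H$ Hurwitz. The maps $E$ and $\pi$ may still be nonlinear.

Condition 1 is the forward conjugacy of [1] with $\gamma=0$. Like that condition, it concerns only the closed loop. A positive tolerance alone would say little about dimension: on a compact set, $E=\varepsilon\kappa$, $\pi(z)=z/\varepsilon$ and $f_z^{(\pi)}(z)=-z$ give error $O(\varepsilon)$. In an exact design, uniqueness of latent solutions gives
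$$E(x_0)=E(x_0')\ \Longrightarrow\ \text{both trajectories receive the same input for all }t\ge0.\tag{1}$$

## III. Latent Dimension Near the Equilibrium

**Lemma 1 (Local Encoder).** Let $(A,B)$ be stabilizable. There are $G\in\mathbb R^{m\times r}$, a Hurwitz matrix $H_0$, and a smooth map $E_0$ from a neighborhood of $0$ to $\mathbb R^r$, such that $E_0(0)=0$, the matrix $A+BG\partial E_0(0)$ is Hurwitz, and
$$\partial E_0(x)\,f(x,GE_0(x))=H_0E_0(x).\tag{2}$$

*Proof.* Let $L:\mathbb R^n\to\mathbb R^r$ be linear with kernel the stable subspace of $A$, and write $LA=A_+L$. The pair $(A_+,LB)$ is stabilizable, so we can make $H_0=A_++LBG$ Hurwitz. Then $A+BGL$ is block triangular with blocks $A|_{\ker L}$ and $H_0$, hence Hurwitz.

Consider the cascade $\dot x=f(x,Gz)$, $\dot z=H_0z$. In its linearization, $e=Lx-z$ obeys $\dot e=A_+e$, so the stable subspace is exactly $\{z=Lx\}$. The local stable manifold is therefore a smooth graph $z=E_0(x)$ with $\partial E_0(0)=L$. Its invariance is (2). ∎

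**Theorem 1 (Local Latent Dimension).** Every exact design has $n_z\ge r$. If $(A,B)$ is stabilizable, a linear exact design with $n_z=r$ exists on some neighborhood of the origin.

*Proof.* For existence, restrict Lemma 1 to a small Lyapunov ellipsoid.

Suppose $n_z<r$, and let $\alpha>0$ be a closed-loop convergence rate. Split vectors as $e=e_++e_-$ along the non-stable and stable subspaces of $A$. For a small $\varepsilon<\alpha/2$, choose an inner product that makes these subspaces orthogonal and satisfies
$$\langle e_+,Ae_+\rangle\ge-\varepsilon\|e_+\|^2,\qquad\langle e_-,Ae_-\rangle\le-3\varepsilon\|e_-\|^2.$$

By the Borsuk–Ulam theorem, every small sphere about $0$ in the non-stable subspace contains a point with $E(x_0)=E(-x_0)$. By (1), the difference of the two trajectories obeys $\dot e=(A+\Delta_t)e$. Stability gives $\|\Delta_t\|\le\varepsilon$ for all $t$ if the sphere is small. Thus $W=\|e_+\|^2-\|e_-\|^2$ satisfies $W(0)>0$ and $\dot W\ge-4\varepsilon W$. This contradicts $\|e_t\|^2=O(e^{-2\alpha t})$. ∎

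## IV. From Open-Loop Plans to Latent Designs

We now reduce the construction of exact designs to finding a family of input signals whose trajectories do not cross. Write $\kappa_0=GE_0$.

### A. Nominal Coordinates

**Lemma 2 (Nominal Feedback).** Let $\kappa'$ be a stabilizing feedback and $\mathcal X_0\subset\mathcal B(\kappa')$ be compact. There is a polynomial stabilizing feedback $\kappa$ with $\mathcal X_0\subset\mathcal B(\kappa)$ and $\partial\kappa(0)=\partial\kappa_0(0)$.

The proof is in the Appendix. Fix such a $\kappa$. Put $F(x)=f(x,\kappa(x))$, and let $\phi_t$ be its flow and $\mathcal B$ its safe basin.

For $u\in[\kappa(x),\kappa_0(x)]$ we have $f(x,u)=(A+BGL)x+O(\|x\|^2)$. Hence there is a nonempty bounded open set $\mathcal Q$ of positive definite matrices with the following property. For $Q\in\mathcal Q$, equation (2) holds near $\Omega=\{x^{\mathsf T}Qx\le1\}$, and
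$$(x,u)\in\mathcal S,\qquad x^{\mathsf T}Qf(x,u)<0\tag{3}$$
for all $x\in\Omega\setminus\{0\}$ and $u\in[\kappa(x),\kappa_0(x)]$.

Each orbit in $\mathcal B\setminus\{0\}$ crosses $\Sigma=\partial\Omega$ once, transversally. Let $\tau(x)$ be the signed time to the crossing and $\sigma(x)$ the crossing point. These are smooth coordinates on $\mathcal B\setminus\{0\}$, which we call the *level* and the *label*.

Let $M(x)$ be the transition matrix, from time $0$ to time $\tau(x)$, of the open-loop variational equation $\dot w=\partial_xf(\phi_tx,\kappa(\phi_tx))w$. Define
$$J_Q(x,w)=\sigma(x)^{\mathsf T}QM(x)w.$$
This vanishes exactly when $M(x)w$ is tangent to $\Sigma$.

**Lemma 3 (Generic Section).** Consider any smooth map from a manifold into $(\mathcal B\setminus\{0\})\times(\mathbb R^n\setminus\{0\})$. For almost every $Q\in\mathcal Q$, zero is a regular value of its composition with $J_Q$.

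*Proof.* At a zero, $\sigma(x)$ and $M(x)w$ are nonzero and $Q$-orthogonal, hence independent. Choose a symmetric $Q'$ with $\sigma^{\mathsf T}Q'\sigma=0$ and $\sigma^{\mathsf T}Q'Mw=1$. Replacing $Q$ by $Q+tQ'$ leaves the crossing unchanged and adds $t$ to $J_Q$. So zero is a regular value when $Q$ is also varied, and the parametric transversality theorem applies. ∎

### B. Non-Crossing Plans

Let $\mathcal S_0$ consist of the pairs $(x,u)\in\mathcal S$ such that $x\in\mathcal B\setminus\{0\}$, $\partial\tau(x)f(x,u)<0$, and, if $x\in\Sigma$, every input in $[u,\kappa_0(x)]$ satisfies (3). This is an open neighborhood of the graph of $\kappa$ over $\mathcal B\setminus\{0\}$. A set $\mathcal N\subset[0,\infty)\times\Sigma$ is *downward closed* if it contains $[0,t]\times\{\sigma\}$ whenever it contains $(t,\sigma)$.

**Definition 2 (Plan).** A *$\nu$-parameter plan* is a pair of smooth maps $p:\Sigma\to\mathbb R^\nu$ and $a:\mathbb R\times\mathbb R^\nu\to\mathbb R^m$. Its backward trajectories $X(t,\sigma)$ solve
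$$\partial_tX=-f(X,a(t,p(\sigma))),\qquad X(0,\sigma)=\sigma.$$
The plan is *non-crossing* on a compact downward closed set $\mathcal N$ if, on $\mathcal N$, the map $X$ is defined and injective, $\partial X$ is invertible, and $(X,a)\in\mathcal S_0$.

It suffices to specify $p$ and $a$ near the compact sets where they are used, since cutoffs extend them. We record two observations.

* **Trivial plan.** If $\nu\ge n$, take $p(\sigma)=\sigma$ and $a(t,\sigma)=\kappa(\phi_{-t}\sigma)$. This non-crossing plan covers any given compact subset of $\mathcal B\setminus\operatorname{int}\Omega$.
* **Merging.** Finitely many non-crossing $\nu$-parameter plans with disjoint images $X(\mathcal N)$ merge into one. Their bases in $\Sigma$ are disjoint compact sets, and adding constants to the maps $p$ makes their parameter ranges disjoint.

We use a theorem of John [12]. *If a $C^1$ map from a ball of radius $R$ in $\mathbb R^n$ to $\mathbb R^n$ has derivative and inverse derivative bounded by $C$, then it is injective on the concentric ball of radius $R/C^2$. Its image contains the ball of radius $R/C$ about the image of the center.* We apply it on $\mathbb R\times\Sigma$ through the chart $(t,\sigma)\mapsto e^t\sigma$. Neighborhoods in $\mathbb R\times\Sigma$ are taken in the maximum product metric.

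**Lemma 4 (Plans Yield Designs).** If a $\nu$-parameter plan is non-crossing on $\mathcal N$, there is a linear exact design with $n_z=r+\nu+1$, smooth $\pi$, $E^{-1}(0)=\{0\}$, and $\mathcal D_x\supseteq\operatorname{int}\Omega\cup X(\mathcal N)$.

*Proof.* Let $\mathcal N_\rho$ be the open $\rho$-neighborhood of $\mathcal N$ in $\mathbb R\times\Sigma$. Its part with $t\ge0$ is downward closed. By compactness and the inverse function theorem, we can fix $\rho$ so that the plan is non-crossing on $\overline{\mathcal N_{2\rho}}\cap\{t\ge0\}$.

*Step 1: handover to $\kappa_0$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $X_\theta$ denote the backward trajectories from $\Sigma$ under the input
$$u_\theta(t,\sigma)=\chi(t/\theta)\,a(t,p(\sigma))+(1-\chi(t/\theta))\,Ge^{-H_0t}E_0(\sigma).$$
By (2), for $t<0$ these are the trajectories of the feedback $\kappa_0$. They parametrize $\operatorname{int}\Omega\setminus\{0\}$ diffeomorphically. Let $X_*$ equal $X_\theta$ for $t\le0$ and $X$ for $t\ge0$. It is continuous and injective on $\overline{\mathcal N_{2\rho}}$.

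The inputs of $X_\theta$ and $X_*$ differ only for $t\in[0,\theta]$, where they and their $\sigma$-derivatives are bounded. So $X_\theta\to X_*$ and $\partial_\sigma X_\theta\to\partial_\sigma X_*$ uniformly as $\theta\to0$. The $t$-derivatives also converge uniformly outside $[0,\theta]$. On $[0,\theta]$, the derivative $\partial_\sigma X_\theta$ tends to the inclusion of $T_\sigma\Sigma$, while $\partial_tX_\theta$ is uniformly transverse to $\Sigma$ by the definition of $\mathcal S_0$. Hence $\partial X_\theta$ and its inverse are bounded uniformly for small $\theta$.

Two points of $\mathcal N_\rho$ with the same image under $X_\theta$ must be $o(1)$ apart, because $X_*$ is injective on a compact set. By John's theorem they coincide once $\theta$ is small. The same theorem gives $X_\theta(\mathcal N_\rho)\supseteq X(\mathcal N)$.

For small $\theta$ we also have $(X_\theta,u_\theta)\in\mathcal S$. Moreover $X_\theta\notin\Omega$ for $t>0$, since $X_\theta^{\mathsf T}QX_\theta$ increases on $[0,\theta]$ and $\tau(X_\theta)$ increases afterward. Fix such a $\theta$. Then $X_\theta$ is a diffeomorphism from $\mathcal W=\{t<0\}\cup\mathcal N_\rho$ onto its image. Put $\mathcal D_x=X_\theta(\mathcal W)\cup\{0\}$.

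*Step 2: encoder and controller.* Let $\iota:\mathbb R^\nu\to\mathbb S^\nu\subset\mathbb R^{\nu+1}$ be inverse stereographic projection. Choose a smooth $\tilde a$ on $\mathbb R\times\mathbb S^\nu$ with $\tilde a(t,\iota(p))=a(t,p)$ for $p\in p(\Sigma)$. For $\lambda>0$, define $E(0)=0$ and
$$E(X_\theta(t,\sigma))=(z_1,z_2)=\big(e^{-H_0t}E_0(\sigma),\ e^{\lambda t}\iota(p(\sigma))\big).$$
Set $\pi(z)=Gz_1$ for $\|z_2\|\le1$. Otherwise put $t=\lambda^{-1}\log\|z_2\|$ and
$$\pi(z)=\chi(t/\theta)\,\tilde a(t,z_2/\|z_2\|)+(1-\chi(t/\theta))\,Gz_1.$$

Then $\pi$ is smooth and $\pi\circ E\circ X_\theta=u_\theta$. The closed loop therefore keeps $\sigma$ fixed and decreases $t$ at unit rate. This gives safety, invariance, convergence, and
$$\dot z_1=H_0z_1,\qquad\dot z_2=-\lambda z_2.$$

Inside $\Omega$ we have $z_1=E_0(x)$ and the feedback is $\kappa_0$, so the origin is exponentially stable. As $x\to0$ we have $t\to-\infty$, and Grönwall's inequality bounds the derivatives of $(t,\sigma)$ with respect to $x$ by $Ce^{C|t|}$. For $\lambda>C$, both $z_2$ and $\partial z_2$ tend to zero, so $E$ is $C^1$. Finally, $z_2\ne0$ whenever $x\ne0$. ∎

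**Remark 1 (Latent Certificates).** A quadratic Lyapunov function for $H$ pulls back to a positive definite function of the full state, since $E^{-1}(0)=\{0\}$.

One more coordinate certifies safety in the latent space. Given a compact $\mathcal C\subset\mathcal D_x$, a partition of unity gives a smooth $b:\Sigma\to\mathbb R$ whose graph lies in $\mathcal W$ and above $X_\theta^{-1}(\mathcal C)$. Append $z_3=e^{\lambda(t-b(\sigma))}$, with $z_3=0$ at the origin. It obeys $\dot z_3=-\lambda z_3$, and $\{z_3\le1\}$ is a compact subset of $\mathcal D_x$ containing $\mathcal C$. A cutoff gives an encoder on $\mathbb R^n$ that is unchanged near this set and has $z_3>1$ off it. Then $1-z_3^2$ is a latent barrier function certifying the set.

## V. Random Initial Conditions

We want a one-parameter plan whose image carries most of a given measure. A thin tube around a single trajectory is easy to build. The difficulty is that neighboring tubes deform and collide when they are packed densely. We first choose the deformation to be close to a succession of shears. We then build a flow that realizes these shears at small scales while barely moving any label, and pack the tubes along it.

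Assume $n\ge2$. Call a nominal orbit *regular* if zero is a regular value of $J_Q(x,F(x))$ along it. Fix an arc $x_s=\phi_{-s}(\sigma_0)\in\mathcal B$, $s\in[0,T]$, of a regular orbit, with $\sigma_0\in\Sigma$. Let $A_s,B_s$ be the Jacobians of $f$ along the arc.

Take coordinates $y\in\mathbb R^{n-1}$ on $\Sigma$ centered at $\sigma_0$, and regard $y$ as a function of $x$ through the label. For $u=\kappa(x)+v$ with $v$ small, the level $s$ can serve as the independent variable:
$$\frac{dy}{ds}=\Psi(s,y,v),\qquad\Psi(s,y,0)=0.\tag{4}$$
Put $\beta(s)=\partial_v\Psi(s,0,0)=-\partial y(x_s)B_s$, with columns $\beta_i$.

**Lemma 5 (One Parameter Produces Shears).** For every $\delta>0$ there are a row vector $P$, a smooth $U(t)\in\mathbb R^m$, and a smooth $k(s)\in\mathbb R^{m\times(n-1)}$ with rows $k_i$, such that:

1. $\sum_i\int_0^T|k_i\beta_i|\,ds<\delta$.
2. Under the input $\kappa(x_t)+U(t)Py_0$, the backward trajectory from the point $y_0$ of $\Sigma$ crosses level $s$ at $\Phi(s)y_0+O(\|y_0\|^2)$. Here $\Phi'=\beta k\Phi$ and $\Phi(0)=I$.

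*Proof.* Write $F_s=F(x_s)$ and $M_s=M(x_s)$, and let $b_i(s)$ be the columns of $B_s$. Define
$$\ell(s)=\begin{bmatrix}\sigma_0^{\mathsf T}Q\\P\,\partial y(\sigma_0)\end{bmatrix}M_s,\qquad\omega=\ell F_s\in\mathbb R^2,\qquad\Delta_i=\det[\omega,\ell b_i].$$

By regularity, the first component $\omega_1$ has finitely many zeros. At each of them, $M_sF_s$ is a nonzero tangent vector of $\Sigma$. So for almost every $P$, the vector $\omega$ never vanishes.

Next, $\Delta_i$ is the value of $P\,\partial y(\sigma_0)$ on the tangent vector
$$\omega_1M_sb_i-(\sigma_0^{\mathsf T}QM_sb_i)M_sF_s.$$
This vector is nonzero if $\omega_1\ne0$ and $b_i\notin\mathbb RF_s$. By Fubini's theorem, we can also choose $P\ne0$ so that, for almost every $s$, either $\Delta_i\ne0$ or $b_i\in\mathbb RF_s$.

For scalar functions $c_i(s)$, define a gain $K(s)$ with rows
$$K_iw=(\partial\kappa_i(x_s)F_s)\frac{\omega^{\mathsf T}\ell w}{\|\omega\|^2}+c_i\det[\omega,\ell w].$$
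Then $(K-\partial\kappa)F_s=0$, so $K-\partial\kappa=k\,\partial y(x_s)$ for a unique $k$. We have $-k_i\beta_i=q_i+c_i\Delta_i$, where $q_i$ does not depend on $c_i$ and vanishes when $b_i\in\mathbb RF_s$. Taking $c_i=-q_i\Delta_i/(\Delta_i^2+\varepsilon)$ gives
$$|k_i\beta_i|=\frac{\varepsilon|q_i|}{\Delta_i^2+\varepsilon}.$$
Dominated convergence proves item 1 for small $\varepsilon$.

Let $W'=-(A_s+B_sK)W$ with $W(0)=I$. If $w\in\ker\ell(0)$, then $M_s^{-1}w$ solves $w'=-A_sw$ and lies in $\ker\ell(s)\subseteq\ker K(s)$. It therefore equals $Ww$, and $KWw=0$. So on $T_{\sigma_0}\Sigma$ we can write $KW=UP\,\partial y(\sigma_0)$ with $U$ smooth. Thus $W$ restricted to $T_{\sigma_0}\Sigma$ solves the variational equation of the family in item 2.

Since $\partial y\,F_s=0$, the first variation of the label at level $s$ is $\partial y(x_s)W$. Finally, $(\partial y(x_s))'=\partial y(x_s)(A_s+B_s\partial\kappa)$ because labels are constant along nominal orbits. Hence $(\partial y\,W)'=\beta k\,\partial y\,W$, as required. ∎

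**Lemma 6 (Packing).** For every $\delta>0$ there is $\rho>0$ with the following property. Let $\mathcal U\subseteq\{\|y\|<\rho\}$ be open, and let $\mu$ be a probability measure with compact support in the region $[0,T]\times\mathcal U$ of levels and labels. Then some one-parameter plan is non-crossing on a set $\mathcal N$ with
$$X(\mathcal N)\subset[0,T]\times\mathcal U,\qquad\mu(X(\mathcal N))\ge1-5\delta.$$

*Proof.* Take $P,U,k,\Phi$ from Lemma 5. We use small parameters $\rho,h,\varepsilon$, and write $\eta=\rho+h+\varepsilon$. Constants may depend on the arc and on $P,U,k$. They do not depend on these parameters, on $\mathcal U$, or on $\mu$.

*Step 1: a reference flow.* Divide $[0,T]$ into intervals $I_j=[s_j,s_j+h]$, their number being a multiple of $m$. Assign the input indices $i=i(j)$ to them cyclically. Choose smooth $\psi_j$ supported in the interior of $I_j$, with $0\le\psi_j\le2m$ and $\int\psi_j=mh$. Put
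$$\xi_j=k_i(s_j),\qquad\alpha_j=mh\,|k_i\beta_i|(s_j)+C_1h\eta,$$
with $C_1$ fixed below. Let $\Theta_j$ be smooth and $1$-periodic, with $|\Theta_j|\le1$ and $\Theta_j'=1$ on $[\alpha_j,1-\alpha_j]$. For independent uniform $\vartheta_j\in[0,1]$, set
$$v(s,y)=\varepsilon\,\psi_j(s)\,\Theta_j(\xi_jy/\varepsilon+\vartheta_j)\,e_i\qquad(s\in I_j),$$
and $v=0$ for $s\notin[0,T]$. Let $\Gamma_s$ be the resulting flow of (4) from level $0$ to level $s$. It is a diffeomorphism onto its image and moves labels by $O(\varepsilon)$. We take $\varepsilon$ so small that trajectories passing near $\operatorname{supp}\mu$ stay in $\mathcal U$.

*Step 2: most trajectories see only slope one.* On $I_j$, the phase $\xi_jy/\varepsilon+\vartheta_j$ of a trajectory has derivative
$$\psi_j\Theta_j\cdot\big((k_i\beta_i)(s_j)+O(\eta)\big).$$
For a suitable $C_1$, it therefore varies by at most $\alpha_j$ on $I_j$. Call a trajectory *good* if, for every $j$, its phase stays in $[\alpha_j,1-\alpha_j]$ modulo $1$ throughout $I_j$.

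Fix a point $(s,y)$ and an index $j$. The position of its trajectory at the point of $I_j$ nearest to $s$ does not depend on $\vartheta_j$. The phase there is thus uniform modulo $1$, and the condition on $I_j$ fails with probability at most $4\alpha_j$. By Lemma 5 and Riemann summation, $\sum_j\alpha_j\le\delta+O(\eta)$.

By Fubini's theorem we can fix the $\vartheta_j$ so that good trajectories carry $\mu$-mass at least $1-4\delta-O(\eta)$. Let $\mathcal G$ be the compact set of level-$0$ labels of the good trajectories that meet $\operatorname{supp}\mu$.

Along a good trajectory, the variational equation on $I_j$ is
$$(\partial\Gamma_s)'=\big(\psi_j(s)\beta_i(s)\xi_j+O(\eta)\big)\partial\Gamma_s.$$
Its coefficient is bounded. Summing over blocks of $m$ intervals shows that the integral of this coefficient over any $[0,s]$ differs from that of $\beta k=\sum_i\beta_ik_i$ by $O(\eta)$. Integration by parts and Grönwall's inequality give
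$$\partial\Gamma_s(c)=\Phi(s)+O(\eta)\qquad(c\in\mathcal G,\ s\in[0,T]).\tag{5}$$

*Step 3: a tube about each good trajectory.* For $c\in\mathcal G$, let $u_c(t)$ be the input $\kappa+v$ along the reference trajectory from $c$, as a function of backward time. Consider the one-parameter plan
$$u_c(t)+U(t)P(y_0-c).\tag{6}$$
Let $\Gamma_s^c(y_0)$ be the label at which its trajectory from $y_0$ crosses level $s$. Then $\Gamma_s^c(c)=\Gamma_s(c)$. The central trajectory and its input are within $O(\eta)$ of the nominal ones. So the variational equation of (6) is within $O(\eta)$ of the one in Lemma 5, and $\partial\Gamma_s^c(c)=\Phi(s)+O(\eta)$.

By (5), the map $R_s^c=\Gamma_s^{-1}\circ\Gamma_s^c$ fixes $c$ and has derivative $I+O(\eta)$ there. Use the maximum norm from now on. By compactness, there is $l\in(0,\varepsilon)$ such that
$$\|\partial R_s^c(y_0)-I\|\le C_2\eta\qquad(c\in\mathcal G,\ s\in[0,T],\ \|y_0-c\|\le l).$$
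We may assume $C_2\eta<1/10$.

*Step 4: packing.* Tile the label space by cubes of side $l$. For each cube $\mathcal C$ meeting $\mathcal G$, choose $c\in\mathcal C\cap\mathcal G$. Obtain $\mathcal C'$ and $\mathcal C''$ by moving each face inward by $2C_2\eta l$ and $3C_2\eta l$ respectively. On $\mathcal C$, the map $R_s^c$ is injective and moves points by at most $C_2\eta l$. Therefore
$$\Gamma_s(\mathcal C'')\subseteq\Gamma_s^c(\mathcal C')\subseteq\Gamma_s(\operatorname{int}\mathcal C).\tag{7}$$
For the first inclusion, note that for $y''\in\mathcal C''$ the map $y\mapsto y''+y-R_s^c(y)$ is a contraction of $\mathcal C'$ into itself.

Use plan (6) on $\mathcal C'$, following each trajectory up to level $T$. Its states and inputs are within $O(\eta)$ of the nominal arc, so they lie in $\mathcal S_0$ for small $\eta$. The level increases strictly along trajectories and each $\Gamma_s^c$ is a diffeomorphism onto its image, so the plan is non-crossing. By (7), different cubes give disjoint tubes, and we merge them into one plan.

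Under a uniformly random shift of the tiling, any fixed label lies outside the inner cube $\mathcal C''$ of its tile with probability $O(\eta)$. So some shift loses only $O(\eta)$ of the mass on good trajectories. By (7), $\mu(X(\mathcal N))\ge1-4\delta-O(\eta)$, which proves the claim for small $\rho,h,\varepsilon$. ∎

**Theorem 2 (Latent Dimension with High Probability).** Let $f$ be smooth, let $\kappa'$ be a stabilizing feedback, and let $\mu$ be a Borel probability measure with $\mu(\mathcal B(\kappa'))=1$. For every $\delta>0$ there is a linear exact design with
$$n_z=r+2,\qquad\mu(\mathcal D_x)\ge1-\delta,\qquad E^{-1}(0)=\{0\}.$$

*Proof.* Choose a compact $\mathcal X_0\subset\mathcal B(\kappa')$ with $\mu(\mathcal X_0)\ge1-\delta$, and apply Lemma 2. If $n=1$, use the trivial plan and Lemma 4. Assume $n\ge2$.

By Lemma 3, each nominal orbit is regular for almost every $Q$. The set of pairs $(x,Q)$ for which the orbit of $x$ is not regular is $\sigma$-compact, hence measurable. By Fubini's theorem we can fix $Q$ so that $\mu$-almost every point of $\mathcal X_1=\mathcal X_0\setminus\operatorname{int}\Omega$ lies on a regular orbit.

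For each regular label $\sigma_0\in\sigma(\mathcal X_1)$, choose $T$ larger than the levels of all points of $\mathcal X_1$ with that label, and with $\phi_{-T}(\sigma_0)\in\mathcal B$. Lemma 6 supplies a ball about $\sigma_0$. Shrink it so that all points of $\mathcal X_1$ with labels in it have level at most $T$.

Countably many of these balls cover the regular labels. By inner regularity, there are finitely many disjoint compact sets $Z_i$, each inside one ball, such that the points of $\mathcal X_1$ with labels outside $\bigcup_iZ_i$ have mass at most $\delta$. Enclose the $Z_i$ in disjoint open subsets $\mathcal U_i$ of their balls.

Apply Lemma 6 to the normalized restriction of $\mu$ to each set $\mathcal X_1\cap\sigma^{-1}(Z_i)$ of positive mass. The resulting plans have disjoint images and merge into a single one-parameter plan. Lemma 4 gives a design with $n_z=r+2$ and $\mu(\mathcal D_x)\ge1-7\delta$. Replace $\delta$ by $\delta/7$. ∎

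By Theorems 1 and 2, the least dimension that achieves probability $1-\delta$ lies in $\{r,r+1,r+2\}$ for each system and distribution satisfying these hypotheses.

## VI. Low-Dimensional Sets of Initial Conditions

We next require that no initial condition be discarded. A *limiting secant* of a compact set $\mathcal O$ at $x$ is a limit of vectors $(x'-x'')/\|x'-x''\|$, where $x'\ne x''$ tend to $x$ in $\mathcal O$.

**Lemma 7 (Flattening a Feedback).** Let $N(x)$ be a continuous field of subspaces near a compact set $\mathcal O$, containing no limiting secant at any $x\in\mathcal O$. There is a constant $C_0$ such that, for every $\eta\in(0,1)$, some $\rho>0$ has the following property. For every $\varepsilon>0$, there is a smooth $\hat\kappa$ with $\|\hat\kappa-\kappa\|\le\varepsilon$ on $\mathcal O$ and
$$\|\partial\hat\kappa(x)\|\le C_0,\qquad\|\partial\hat\kappa(x)|_{N(x)}\|\le\eta\qquad\text{whenever }\operatorname{dist}(x,\mathcal O)<\rho.$$

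*Proof.* Let $\Pi_a$ be the orthogonal projection onto $N(a)^\perp$. By compactness, there are $c,R>0$ such that $\|\Pi_a(x-x')\|\ge c\|x-x'\|$ for all $a\in\mathcal O$ and all $x,x'\in\mathcal O$ within $R$ of $a$. By Kirszbraun's theorem, $\kappa=\kappa_a\circ\Pi_a$ on these points, where the maps $\kappa_a$ share a global Lipschitz constant $C\ge1$.

Choose $R'\le R/2$ so that $\|\Pi_a|_{N(x)}\|\le\eta/(2C)$ when $\|x-a\|<R'$. Take a finite smooth partition of unity $\psi_i$ near $\mathcal O$, supported in $R'$-balls about points $a_i\in\mathcal O$. Mollify $\kappa_{a_i}$ to $\tilde\kappa_i$ with error at most $\min(\varepsilon,\rho)$, and put $\hat\kappa=\sum_i\psi_i\,\tilde\kappa_i\circ\Pi_{a_i}$.

If $x$ is within a small $\rho\le R'$ of $x'\in\mathcal O$, then
$$\partial\hat\kappa=\sum_i\psi_i\,\partial\tilde\kappa_i\,\Pi_{a_i}+\sum_i\big(\tilde\kappa_i(\Pi_{a_i}x)-\kappa(x')\big)\partial\psi_i.$$
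The first sum has norm at most $C$, and at most $\eta/2$ on $N(x)$. The second has norm at most $(C+1)\rho\sum_i\|\partial\psi_i\|$, which is below $\eta/2$ for small $\rho$. Take $C_0=C+1$. ∎

We use the following facts about bounded subanalytic sets [13]. They are finite unions of analytic manifolds. Taking the closure, or the image under a map analytic near the closure, preserves subanalyticity and does not raise dimension. The closure of a nonempty set minus the set itself has strictly smaller dimension. Examples include compact semialgebraic sets and images of cubes under networks with ReLU or analytic activations.

**Theorem 3 (Latent Dimension for Every Initial Condition).** Let $f$ be real analytic and $\kappa'$ a stabilizing feedback. Let $\mathcal X_0\subset\mathcal B(\kappa')$ be compact and subanalytic, of dimension at most $d$. There is a linear exact design with
$$n_z=2d+r+2,\qquad\mathcal X_0\subset\mathcal D_x,\qquad E^{-1}(0)=\{0\}.$$

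*Proof.* Apply Lemma 2, so that the nominal flow is analytic. By Lemma 4, we need a non-crossing $(2d+1)$-parameter plan covering $\mathcal X_1=\mathcal X_0\setminus\operatorname{int}\Omega$. If $n\le2d+1$, the trivial plan works. Assume $n\ge2d+2$.

*Step 1: generic parameters.* Choose $T$ with $\tau\le T$ on $\mathcal X_0\setminus\{0\}$ for all $Q\in\mathcal Q$. The set $\mathcal O^+=\phi_{[0,T]}(\mathcal X_0)$ is subanalytic of dimension at most $d+1$. The triples $(x,x',(x-x')/\|x-x'\|)$ with $x\ne x'$ in $\mathcal O^+$ form a bounded subanalytic set of dimension at most $2d+2$. Limiting secants arise only in its closure, off the set itself. So the pairs $(x,w)$, with $x\ne0$ and $w$ a limiting secant of $\mathcal O^+$ at $x$, form a finite union of manifolds of dimension at most $2d+1$. By Lemma 3, fix $Q$ so that the pairs with $J_Q(x,w)=0$ form a finite union of manifolds of dimension at most $2d$.

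The label set $Z=\sigma(\mathcal X_1)$ is compact and subanalytic, of dimension at most $d<n-1$. It therefore lies in one stereographic chart $y\in\mathbb R^{n-1}$ of $\Sigma$. Consider two families of nonzero vectors:

* the vectors $\partial y\,M(x)w$, for the pairs above with $J_Q(x,w)=0$ and $\sigma(x)$ in the chart;
* the closure of the set of unit secants of $y(Z)$.

Both are smooth images of manifolds of dimension at most $2d$. By Sard's theorem, almost every linear map $P:\mathbb R^{n-1}\to\mathbb R^{2d+1}$ is onto and annihilates none of these vectors. Fix such a $P$, and take linear coordinates $y=(p,q)$ with $p=Py$. By the second family, $y(Z)$ is the graph of a Lipschitz function of $p$.

Let $\mathcal O\subseteq\mathcal O^+$ be the union of the nominal arcs from $\mathcal X_1$ to $\Sigma$. Let $\mathcal N_0$ be the same set in level–label coordinates, which is compact and downward closed. By the first family, the smooth field
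$$N(x)=M(x)^{-1}\{w\in T_{\sigma(x)}\Sigma:\ P\,\partial y\,w=0\}$$
contains no limiting secant of $\mathcal O$.

*Step 2: the plan.* We choose small constants in the order $\eta,\rho,\rho_1,\rho_2,\varepsilon$, with $\rho$ and $\hat\kappa$ given by Lemma 7. Constants in $O(\cdot)$ do not depend on them.

Extend and mollify the function whose graph is $y(Z)$. This gives a smooth $\zeta$ with $\partial\zeta=O(1)$ and $\|q-\zeta(p)\|\le\varepsilon$ on $Z$. Use the coordinates $(p,v)$, where $v=q-\zeta(p)$. Let $Y(t,p,v)$ be the backward flow from $\Sigma$ under the feedback $\hat\kappa$, and define
$$a(t,p)=\hat\kappa(Y(t,p,0)).$$
The trajectories of this plan satisfy $X(t,p,0)=Y(t,p,0)$.

Consider $(t,p,v)$ within $\rho_1$ of $\mathcal N_0$, so that $v=O(\rho_1)$. By Grönwall's inequality, $Y(\cdot,p,0)$, $X(\cdot,p,v)$ and $a(\cdot,p)$ stay within $O(\rho_1)$ of a nominal arc in $\mathcal O$ and its input. In particular, Lemma 7 applies along these trajectories when $\rho_1\ll\rho$, and $(X,a)\in\mathcal S_0$. The bound $C_0$ and transversality to $\Sigma$ show that $\partial_pa$, $\partial Y(t,p,0)$ and $\partial Y(t,p,0)^{-1}$ are $O(1)$.

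*Step 3: no crossing.* The trajectories $X(\cdot,p,v)$ and $X(\cdot,p,0)$ share both $a$ and $\partial_pa$. Their variational equations give
$$\partial X(t,p,v)=\partial X(t,p,0)+O(\rho_1).$$

At $v=0$, the $t$- and $p$-derivatives of $X$ and $Y$ agree. The derivative $\partial_vX$ solves the open-loop variational equation, so its range is within $O(\rho_1)$ of $N(Y)$. Lemma 7 gives $\partial\hat\kappa\,\partial_vX=O(\eta+\rho_1)$. Hence $\partial_vX$ solves the variational equation of $Y$ up to this error, and
$$\partial X(t,p,v)=\partial Y(t,p,0)+O(\eta+\rho_1).$$
For small $\eta$ and $\rho_1$, both $\partial X$ and its inverse are therefore $O(1)$ on the $\rho_1$-neighborhood of $\mathcal N_0$.

Let $\mathcal N$ be the part with $t\ge0$ of the closed $\rho_2$-neighborhood of $\mathcal N_0$. On it, $X$ is within $O(\rho_2)$ of the diffeomorphism $(t,\sigma)\mapsto\phi_{-t}\sigma$. Points with equal images under $X$ are thus $O(\rho_2)$ apart. For $\rho_2\ll\rho_1$, John's theorem shows that they coincide. So the plan is non-crossing on $\mathcal N$.

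Finally, if $x\in\mathcal X_1$ has coordinates $\xi\in\mathcal N_0$, then $X(\xi)=x+O(\varepsilon)$. For $\varepsilon\ll\rho_2$, John's theorem gives $x=X(\xi')$ with $\xi'$ within $\rho_2$ of $\xi$. Since $\tau(X)$ has the sign of $t$ and $\tau(x)\ge0$, we have $\xi'\in\mathcal N$. ∎

## VII. Examples

### A. Cartpole and Flexible Arm

The upright continuous-time cartpole has a controllable linearization with eigenvalues $0,0,\pm\omega$, where $\omega>0$. Thus $r=3$, and by Theorem 1 its minimal local latent dimension is three. A two-dimensional latent controller, the size used for the discretized cartpole in [1], can stabilize this system exponentially only if its conjugacy error is nonzero.

The flexible arm in [2] has $40$ states and one non-stable mode. For any smooth continuous-time model with such a spectrum, Theorem 2 shows that three latent coordinates suffice with probability $1-\delta$, for any distribution on the safe basin of a stabilizing feedback.

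### B. A Constrained Tracking Problem

**Theorem 4 (Sharpness).** For all $d,r\ge0$, there are a two-input linear system with $r$ non-stable modes, one scalar state constraint, and a compact $d$-dimensional polyhedron $\mathcal X_0$ in the safe basin of a linear stabilizing feedback, such that every exact design with $\mathcal X_0\subset\mathcal D_x$ has
$$n_z\ge2d+\max(r,2).$$

*Proof.* With $\Lambda_j=\operatorname{diag}(1,\dots,j)$, consider
$$\dot w=-\Lambda_Nw,\qquad\dot\xi=-\xi+u_1-\mathbf 1^{\mathsf T}w,\qquad\dot y=\Lambda_ry+\mathbf 1u_2,$$
under the constraint $|\xi|<1$. The feedback $u_1=\mathbf 1^{\mathsf T}w$, together with any linear stabilizer of the controllable $y$-subsystem, has safe basin $\{|\xi|<1\}$.

Suppose two states of $\mathcal D_x$ have the same encoding. By (1), their difference solves the unforced system. It tends to zero, so $y=y'$. Its $\xi$-component is bounded by $2$ for all time. The $(w,\xi)$-subsystem is observable from $\xi$, so $\|w-w'\|_1\le C_N$ for a constant independent of the design. Fix $R>C_N$, and define
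$$\mathcal K_j=\{w\in\mathbb R^{2j+1}:\ w\ge0,\ \|w\|_1\le R,\ \text{at most }j\text{ entries are nonzero}\}.$$

*Claim.* Let $\mathbb B\subset\mathbb R^l$ be the closed ball of radius $\varepsilon$ about $0$, and let $n_z<2j+l$. Every continuous $\bar E:\mathcal K_j\times\mathbb B\to\mathbb R^{n_z}$ takes the same value at two points with $y\ne y'$ or $\|w-w'\|_1=R$.

To see this, extend $\bar E$ continuously to the whole space. Write $a^\pm$ for the positive and negative parts of $a\in\mathbb R^{2j+1}$. On the $(2j+l)$-sphere $\{\|a\|_1/R+\|y\|/\varepsilon=1\}$, consider the odd map
$$\big(\bar E(a^+,y)-\bar E(a^-,-y),\ \operatorname{dist}(a^+,\mathcal K_j)-\operatorname{dist}(a^-,\mathcal K_j)\big)\in\mathbb R^{n_z+1}.$$
It has a zero by the Borsuk–Ulam theorem. One of $a^\pm$ has at most $j$ nonzero entries, so at this zero both lie in $\mathcal K_j$. Either $y\ne0$ or $\|a^+-a^-\|_1=R$, which proves the claim.

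If $r\ge2$, take $N=2d+1$ and $\mathcal X_0=\mathcal K_d\times\{0\}\times\{0\}$. The open set $\mathcal D_x$ contains $\mathcal K_d\times\{0\}\times\mathbb B$ for a small ball $\mathbb B\subset\mathbb R^r$. The claim gives $n_z\ge2d+r$.

If $r<2$, take $N=2d+3$ and $\mathcal X_0=\{w\in\mathcal K_{d+1}:\|w\|_1=R\}\times\{0\}\times\{0\}$. Each nonzero $w\in\mathcal K_{d+1}$ equals $e^{-\Lambda_Nt}w_0$ for a unique $t\ge0$ and $(w_0,0,0)\in\mathcal X_0$, both depending continuously on $w$. Send $w$ to the closed-loop state at time $t$ from $(w_0,0,0)$, and send $0$ to $0$. This map into $\mathcal D_x$ is continuous, because convergence is uniform on $\mathcal X_0$, and its first component is $w$. Composing it with $E$ and applying the claim with $j=d+1$ and $l=0$ gives $n_z\ge2d+2$. ∎

For $r=0$, this matches Theorem 3. For $d=r=0$, the set $\mathcal X_0$ has three points. Taking the uniform measure on them and $\delta<1/3$ shows that $r+2$ cannot be replaced by $r+1$ in Theorem 2.

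## VIII. Conclusion and Future Work

For smooth systems that can be safely and exponentially stabilized by $C^1$ state feedback, the dimension of an exact latent design is determined up to two by the spectrum at the target, once an arbitrarily small failure probability is allowed. Covering every point of a $d$-dimensional subanalytic set for an analytic system costs at most $2d$ further dimensions, and the coefficient two is necessary.

Our constructions start from a full-state feedback, so they do not by themselves reduce the cost of synthesis. The domains may contain very thin tubes, and we give no bounds on Lipschitz constants or disturbance margins. The latent model also need not predict the response to other controllers. The main open question is how the dimension grows when a robustness margin is prescribed. Discrete-time versions, and the exact additive constant for $r\ge1$, also remain to be determined.

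## Appendix: Proof of Lemma 2

The argument follows the standard method for prescribing the local behavior of a stabilizer; compare [14].

The set of stabilizing gains is path connected. Indeed, it is the image of the convex set
$$\{(W,Y):\ W\succ0,\ AW+WA^{\mathsf T}+BY+Y^{\mathsf T}B^{\mathsf T}\prec0\}$$
under $(W,Y)\mapsto YW^{-1}$. By compactness of a path, there is a finite chain of gains from $\partial\kappa'(0)$ to $GL$ in which consecutive gains share a strict quadratic Lyapunov function.

Suppose the current feedback $\kappa'$ has derivative $K'$ at zero. Let $K''$ be the next gain and $V$ their common Lyapunov function. On a small ellipsoid $\{V\le c\}$, every input in $[\kappa'(x),K''x]$ is safe and gives $\dot V\le-c'V$ for some $c'>0$. Blend $\kappa'$ into $K''x$ using a cutoff supported in this ellipsoid and equal to one near zero. Trajectories are unchanged until they enter the ellipsoid, and then converge safely. The safe basin therefore does not shrink. After finitely many steps, the derivative at zero is $GL$.

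Finally, approximate this feedback in $C^1$ by a polynomial, on a ball whose interior contains all trajectories from $\mathcal X_0$. Add a small affine term to restore its value and derivative at zero. For a close enough approximation, a fixed small Lyapunov ellipsoid stays in the safe basin. By continuous dependence and compactness, all trajectories from $\mathcal X_0$ still reach its interior safely. ∎
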